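# Latent Gaussian count time series: Characterization and rates of mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent Gaussian count series is obtained by passing each coordinate of a stationary Gaussian series through a step function. For bounded counts, we determine when such a series is mixing and at what rate. Up to constant factors, its $\alpha$-, $\rho$- and $\beta$-mixing coefficients equal those of the latent series plus independent Gaussian white noise. In one dimension this requires no assumption on the latent spectrum. The counts are then strongly mixing if and only if the latent series has a spectral density $f$ with $\log(1+f)\in \mathrm{VMO}$, and absolutely regular if and only if $\log(1+f)\in H^{1/2}$. In particular, the counts can be absolutely regular while the latent series is perfectly predictable. The upper bounds come from dimension-free inequalities that involve only sparse eigenvalues of the latent covariance matrix. These inequalities also limit the accuracy with which latent autocovariances can be estimated.

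## 1 Introduction

*The model:* Let $Z_t=(Z_{1,t},\dots,Z_{d,t})'$, $t\in\mathbb Z$, be a stationary Gaussian series with standard normal coordinates and autocovariances $\Gamma_Z(h)=\mathrm E[Z_{t+h}Z_t']$. Given distribution functions $F_1,\dots,F_d$ on $\{0,1,2,\dots\}$, the associated count series is
$$X_{i,t}=G_i(Z_{i,t}),\qquad G_i=F_i^{-1}\circ\Phi. \tag{1.1}$$
The model is developed in Jia et al. (2023). Düker, Lund and Pipiras (2023) show that concentration of the sample autocovariances of $\{X_t\}$ carries over to estimators of $\Gamma_Z$. To obtain that concentration, they take bounded counts and use the geometric ergodicity of a latent vector autoregression.

The counts inherit every mixing property of $\{Z_t\}$. But (1.1) discards information, so the counts might forget their past even when the latent series does not. We ask: *which latent series give mixing counts, and how fast do the counts mix?*

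*Literature review:* For the Gaussian series itself, the answer is classical. Kolmogorov and Rozanov (1960) showed that $\alpha$- and $\rho$-mixing coincide. Helson and Sarason (1967) and Sarason (1972) characterized them spectrally, and Ibragimov and Solev (1969) did the same for $\beta$-mixing; see Ibragimov and Rozanov (1978) and Bradley (2005). These criteria severely restrict the zeros of the spectral density.

For functions of Gaussian series, Rosenblatt (1961) and Bai and Taqqu (2016) show that long memory can prevent strong mixing. In the positive direction, one can truncate a moving average representation at lag $r$. If the standard deviations of the truncation errors are summable in $r$, an elementary coupling makes bounded counts $\beta$-mixing. We know of no necessary and sufficient condition, even for the signs of a Gaussian sequence. Neumann (2011) finds mixing counts with a non-mixing intensity in Poisson autoregressions. That model has fresh randomness in each observation, which (1.1) lacks.

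Treating rounding error as white noise is an approximation that goes back to Bennett (1948). Kipnis and Reeves (2020) prove a version for random spherical codes. For fixed thresholds, Barber and Kolar (2018, Lemma 4.5) and Zou and Vershynin (2026) split a white noise component off the Gaussian vector. This requires a lower bound on the smallest eigenvalue, which in our setting means a spectral density bounded away from zero.

*Our contributions:* Let
$$Y_t=Z_t+W_t, \tag{1.2}$$
where the $W_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $\{Z_t\}$. Theorem 3.1 shows that bounded counts have the same $\alpha$-, $\rho$- and $\beta$-mixing coefficients as $\{Y_t\}$, up to constant factors. No noise is added in (1.1), and the latent spectral density may be unbounded or vanish on most of the circle. Spectral characterizations and exact rates follow.

The main tool is Proposition 3.1. It bounds Fisher information, maximal correlation and total variation for a discretized Gaussian vector as if white noise were present. Its constants depend neither on the dimension nor on the smallest eigenvalue.

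*Organization:* Section 2 contains definitions and assumptions, and Section 3 the main results. Section 4 gives an application to estimation, and Section 5 concludes. The proofs are in Appendices A–C.

*Notation:* The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm of a matrix or tensor is $\|\cdot\|_F$, and $L^p$ norms are $\|\cdot\|_p$. The positive semidefinite order is $\preceq$, and $A^{\odot k}$ is an entrywise power. We write $A_{JK}$ for a submatrix and $A_J=A_{JJ}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The relation $a_n\asymp b_n$ means $ca_n\le b_n\le Ca_n$ for all $n\geq1$. The positive constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Autocovariances and the link function

Index the coordinates by $a=(i,t)$ and let $\boldsymbol\Gamma=(\mathrm E[Z_aZ_b])_{a,b}$. Deterministic vectors with this index set are always finitely supported. Put $\|v\|_*^2=v'(I+\boldsymbol\Gamma)v=\operatorname{Var}(v'Y)$. A spectral density, when it exists, is normalized by
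$$\Gamma_Z(h)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ih\omega}f(\omega)\,d\omega .$$
Thus $\{Y_t\}$ has density $I+f$.

For bounded, nonconstant $G_i$, monotonicity gives $c_i=\mathrm E[G_i(Z_a)Z_a]>0$. Expand in Hermite polynomials:
$$\xi_a:=\frac{X_a-\mathrm EX_a}{c_i}=\sum_{k\ge1}\gamma_{i,k}\frac{H_k(Z_a)}{\sqrt{k!}},\qquad \gamma_{i,1}=1 .$$
Let $\Xi_k$ be the diagonal matrix with entry $\gamma_{i,k}$ at $(i,t)$. Then
$$\operatorname{Cov}(\xi)=\boldsymbol\Gamma+R,\qquad R=\sum_{k\ge2}\Xi_k\boldsymbol\Gamma^{\odot k}\Xi_k . \tag{2.1}$$
Entry by entry, (2.1) is a rescaling of the link function. That function is strictly increasing and vanishes at zero (Düker, Lund and Pipiras, 2023, Proposition 2.1). We write $\xi^{\le L}$ and $\xi^{>L}$ for the parts of the expansion with $k\le L$ and $k>L$. We also set $\varepsilon_L=\sum_{k>L}\max_i\gamma_{i,k}^2$, which tends to zero.

### 2.2 Mixing coefficients

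For random vectors $U$ and $V$, let

- $\alpha(U,V)=\sup_{A,B}|\mathrm P[U\in A,V\in B]-\mathrm P[U\in A]\mathrm P[V\in B]|$;
- $\rho(U,V)$ be the largest correlation between square integrable functions of $U$ and of $V$;
- $\beta(U,V)$ be the total variation distance $d_{TV}$ between the joint law and the product of the marginals.

Call finite index sets $J,K$ *$n$-separated* if every time in $K$ exceeds every time in $J$ by at least $n$. Then $\alpha_X(n)$ is the supremum of $\alpha(X_J,X_K)$ over $n$-separated pairs, and similarly for $\rho_X(n)$ and $\beta_X(n)$. These are the usual mixing coefficients. They are nonincreasing and satisfy $4\alpha\le\rho\le1$ and $2\alpha\le\beta\le1$. A series is $\alpha$-mixing (strongly mixing), $\rho$-mixing or $\beta$-mixing (absolutely regular) if the corresponding coefficient tends to zero.

For disjoint $J,K$, put
$$\mathcal C_{JK}=(I+\boldsymbol\Gamma_J)^{-1/2}\,\boldsymbol\Gamma_{JK}\,(I+\boldsymbol\Gamma_K)^{-1/2}. \tag{2.2}$$
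We use three known facts. The suprema below are over $n$-separated pairs.

**(G1)** For jointly Gaussian vectors, $\rho$ is attained by linear functions, and $\rho\le2\pi\alpha$ (Kolmogorov and Rozanov, 1960). Hence $\rho_Y(n)=\sup\|\mathcal C_{JK}\|$.

**(G2)** The distance $d_{TV}(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2))$ lies between $1/100$ and $3/2$ times $\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$ (Devroye, Mehrabian and Reddad, 2018, Theorem 1.1). Hence $\beta_Y(n)\asymp\min\{1,\sup\|\mathcal C_{JK}\|_F\}$.

**(G3)** A nondegenerate scalar stationary Gaussian series is $\alpha$-mixing if and only if it has a spectral density $|P(e^{\mathrm i\omega})|^2e^{\varphi(\omega)}$, where $P$ is a polynomial with all its zeros on the unit circle and $\varphi\in\mathrm{VMO}$. It is $\beta$-mixing if and only if this holds with $\varphi\in H^{1/2}$, that is, $\sum_k|k||\widehat\varphi(k)|^2<\infty$ (Bradley, 2005, Theorem 7.1).

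Here VMO is the space of functions of vanishing mean oscillation. These are the sums of a continuous function and the conjugate of a continuous function (Sarason, 1975). We have $H^{1/2}\subset\mathrm{VMO}$, and $e^\varphi\in L^p$ for all $p<\infty$ when $\varphi\in\mathrm{VMO}$.

### 2.3 Assumptions

**Assumption 1.** Each $F_i$ has at least two and at most $\nu+1<\infty$ support points.

**Assumption 2.** Every finite principal submatrix of $\boldsymbol\Gamma$ is nonsingular.

Assumption 1 is the boundedness condition in Section 4 of Düker, Lund and Pipiras (2023). Assumption 2 excludes exact linear relations among finitely many latent variables. It allows $f$ to be singular at every frequency, and it will not be needed when $d=1$.

The finite-dimensional results use a quantitative version. Let $\kappa=(\kappa_m)_{m\ge1}$ be a sequence in $(0,1]$. A covariance matrix $\Sigma$, of any size, belongs to $\mathcal S(\kappa)$ if $\Sigma_{ii}\le1$ for all $i$ and there is a symmetric matrix $\Sigma^*$ with
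$$0\preceq\Sigma^*\preceq\Sigma,\qquad \Sigma^*\preceq I,\qquad \Sigma^*_S\succeq\kappa_mI\ \text{ whenever }|S|\le m. \tag{2.3}$$
The class $\mathcal S(\kappa)$ is closed under convex combinations and block diagonal sums. If $\{Z_t\}$ has a spectral density and satisfies Assumption 2, then a single class $\mathcal S(\kappa)$ contains all finite principal submatrices of $\boldsymbol\Gamma$ (Lemma C.1).

## 3 Mixing coefficients of the count series

This section states the main results. They are proved in Appendix A.

**Theorem 3.1.** *Suppose Assumption 1 holds. If $d\ge2$, suppose also that Assumption 2 holds. Then, with $\{Y_t\}$ as in (1.2),*
$$\alpha_X(n)\asymp\alpha_Y(n),\qquad \rho_X(n)\asymp\rho_Y(n),\qquad \beta_X(n)\asymp\beta_Y(n).$$

The constants depend on $\Gamma_Z$ and on the marginals. The order of the coefficients does not depend on the marginals.

**Corollary 3.1.** *Let $d=1$ and suppose Assumption 1 holds.*

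*(a) The counts are $\alpha$-mixing if and only if they are $\rho$-mixing, and this happens if and only if $\{Z_t\}$ has a spectral density $f$ with $\log(1+f)\in\mathrm{VMO}$.*

*(b) The counts are $\beta$-mixing if and only if $\{Z_t\}$ has a spectral density $f$ with $\log(1+f)\in H^{1/2}$.*

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose $\{Z_t\}$ has a bounded spectral density $f$. Then*
$$\alpha_X(n)\asymp\rho_X(n)\asymp\big\|(\Gamma_Z(n+r+s))_{r,s\ge0}\big\|,$$
$$\beta_X(n)^2\asymp\min\Big\{1,\sum_{h\ge n}(h-n+1)\|\Gamma_Z(h)\|_F^2\Big\}.$$
*In particular, the counts are $\rho$-mixing whenever $f$ is continuous on the circle.*

**Example 3.1.** Let $d=1$ and $\Gamma_Z(h)=(\sin(ah)/(ah))^2$ with $0<a<\pi/2$. The spectral density is a triangle supported on $[-2a,2a]$, so the past of $\{Z_t\}$ determines its entire future. Nevertheless $\beta_X(n)\asymp1/n$. If instead $\Gamma_Z(h)=\sin(ah)/(ah)$, then $f$ has a jump and the counts are not even $\alpha$-mixing.

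**Example 3.2.** Consider fractional noise, with $f(\omega)\propto|1-e^{\mathrm i\omega}|^{-2\theta}$ and $0<|\theta|<1/2$. Here $|\Gamma_Z(h)|\asymp h^{2\theta-1}$. Since $\log|\omega|\notin\mathrm{VMO}$, the latent series is not $\alpha$-mixing for either sign of $\theta$. For $\theta>0$, neither are the counts. For $\theta<0$, the counts are $\beta$-mixing with $\beta_X(n)\asymp n^{2\theta}$. The coupling mentioned in the introduction does not give this, because the truncation errors of the causal representation have order $r^{\theta-1/2}$.

The upper bounds in Theorem 3.1 come from the next result, which does not involve stationarity.

**Proposition 3.1.** *Let $Z\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^N$ with $\Sigma\in\mathcal S(\kappa)$. Let $X_i=G_i(Z_i)$, where each $G_i$ is a step function with at least one and at most $\nu$ jumps. There is a constant $C=C(\nu,\kappa)$ such that the following hold.*

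*(a) For every function $\Psi$ and $k=1,\dots,4$,*
$$\big\|\big((I+\Sigma)^{1/2}\big)^{\otimes k}\,\nabla_\mu^k\,\mathrm E\Psi(X)\big\|_F\le C\|\Psi(X)\|_2 .$$

*(b) For disjoint $J,K$, we have $\rho(X_J,X_K)\le C\|\mathcal C_{JK}\|$, where $\Sigma$ replaces $\boldsymbol\Gamma$ in (2.2).*

*(c) If $\widetilde X$ is defined like $X$ from $\widetilde\Sigma\in\mathcal S(\kappa)$, then*
$$d_{TV}(X,\widetilde X)\le C\big\|(I+\Sigma)^{-1/2}(\widetilde\Sigma-\Sigma)(I+\Sigma)^{-1/2}\big\|_F .$$

The constant depends on $\kappa$ only through $\kappa_1$ and one further value $\kappa_m$, where $m$ is determined by $\kappa_1$. For $k=1$, part (a) says that the Fisher information about $\mu$ in $X$ is at most $C^2(I+\Sigma)^{-1}$. The information in $Z$ is $\Sigma^{-1}$, which can be arbitrarily larger.

## 4 Estimation of latent autocovariances

### 4.1 A lower bound

Near a zero of the spectral density, an observed Gaussian series allows unusually accurate inference. Bounded counts do not.

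**Corollary 4.1.** *Suppose Assumptions 1 and 2 hold and $\{Z_t\}$ has a spectral density $f$. Let $\{\widetilde X_t\}$ have the same marginals as $\{X_t\}$, with latent autocovariances $\widetilde\Gamma_Z$ and latent spectral density $\widetilde f\succeq f/2$. Then*
$$d_{TV}\big((X_t)_{t=1}^T,(\widetilde X_t)_{t=1}^T\big)^2\le CT\sum_{h\in\mathbb Z}\|\widetilde\Gamma_Z(h)-\Gamma_Z(h)\|_F^2,$$
*where $C$ depends only on $\nu$ and $f$.*

**Example 4.1.** Take a latent MA(1) series, and test the unit root $\Gamma_Z(1)=1/2$ against $\Gamma_Z(1)=1/2-\epsilon$, where $0<\epsilon\le1/4$. The two $T\times T$ covariance matrices share an eigenvector whose eigenvalue is of order $T^{-2}$ under the null and at least $2\epsilon$ under the alternative. The latent series therefore separates the hypotheses once $\epsilon T^2\to\infty$.

By Corollary 4.1, no test based on the counts has nontrivial power when $\epsilon\sqrt T\to0$. Thus the rate $T^{-1/2}$, which is obtained by inverting the link function, cannot be improved even at the unit root.

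### 4.2 Discussion

*Comparison with covariance splitting:* If $\Sigma\succeq\lambda I$, then $\Sigma$ and $I+\Sigma$ are comparable. Proposition 3.1 then follows from the corresponding Gaussian bounds, with a constant that blows up as $\lambda\to0$. Our result needs a lower eigenvalue bound only for submatrices of a fixed size.

Some such condition is necessary. For the signs of two variables, correlations $1-\epsilon$ and $1-4\epsilon$ give total variation distance of order $\sqrt\epsilon$, while the norm in part (c) has order $\epsilon$.

*Unbounded counts:* The truncated series $\min\{X_{i,t},M\}$ is again of the form (1.1), and it is a function of $\{X_t\}$. The lower bounds in Theorem 3.1 therefore hold for all nondegenerate count marginals. So does the necessity of the spectral conditions in Corollary 3.1. We do not prove the upper bounds for unbounded marginals such as the Poisson, whose thresholds become arbitrarily dense.

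## 5 Conclusions

With respect to mixing, discretizing a Gaussian series into finitely many levels has the same effect as adding white noise. Zeros of the latent spectral density cease to matter, whereas jumps and power-law poles still prevent mixing. Two questions remain open. One is whether the upper bounds extend to Poisson and negative binomial marginals. The other is whether Assumption 2 can be removed when $d\ge2$.

## Appendix A Proofs of the main results

### A.1 Roadmap

Smooth a function of the counts with $\mathcal N(0,s\Sigma)$ noise. Gaussian calculus controls $\Sigma^{1/2}$ times the gradient, and we need to control the gradient itself. For small $s$, the gradient is concentrated on the few coordinates that lie near a threshold.

Lemma B.2 covers these coordinates by a sparse set with independent memberships. Lemma B.1 shows that $\Sigma^*$ can be inverted on such a set, with a mean square error smaller than any power of the set's density. Lemma B.3 combines the two into an inequality between consecutive scales, which we iterate in Section A.2.

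The lower bounds use truncated linear and bilinear statistics of the counts. The upper bounds control the effect of the truncation. Appendix C provides the required uniform integrability, and shows that $\{Y_t\}$ is mixing whenever $\{X_t\}$ is.

### A.2 Proof of Proposition 3.1

Regard $\Psi$ as a bounded function of $z\in\mathbb R^N$. Let $\eta_i(z)$ be the distance from $z_i$ to the jump points of $G_i$. Let $B$ be a Brownian motion with covariance $\Sigma$ started at $\mu$, and put
$$u_s(z)=\mathrm E\Psi(z+\sqrt s\,\zeta),\qquad \zeta\sim\mathcal N(0,\Sigma),\quad 0<s\le1.$$
Since $\Sigma$ is nonsingular, $u_s$ is smooth with bounded derivatives. Each derivative, evaluated at $B_{1-s}$, is a martingale as $s$ decreases.

*Step 1: the gradient inequality.* Let $1\le k\le4$. Let $F_s=\mathcal Du_s$, where $\mathcal D$ is a homogeneous differential operator of order $k-1$ with constant coefficients. With all functions evaluated at $B_{1-s}$, define
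$$e_F(s)=\mathrm E\|\nabla F_s\|^2,\qquad g_F(s)=\mathrm E\|\Sigma^{1/2}\nabla F_s\|^2,\qquad a_F(s)=\mathrm E\sum_ie^{\eta_i/\sqrt s}(\partial_iF_s)^2 .$$
Condition on $B_{1-s}$, rescale space by $\sqrt s$, and apply Lemma B.3 to $y=\nabla F_{q^2s}(B_{1-q^2s})$. Rescaling does not change the number of thresholds. We obtain
$$a_F(s)\le q^9a_F(q^2s)+Cg_F(q^2s). \tag{A.1}$$

To iterate, we need a crude bound on $a_F$. Differentiating the Gaussian density gives
$$\partial_iF_s(z)=s^{-k/2}\,\mathrm E[\Psi(z+\sqrt s\,\zeta)\,p(\zeta)]$$
for a polynomial $p$ that does not depend on $s$, $z$ or $\Psi$. The right side vanishes if the $i$th argument of $\Psi$ is frozen at $z_i$. Freezing changes the integrand only when $\sqrt s|\zeta_i|\ge\eta_i(z)$. By the Cauchy–Schwarz inequality,
$$(\partial_iF_s(z))^2\le C_0s^{-k}e^{-\eta_i(z)^2/(2s)},$$
where $C_0$ may depend on $N,\Sigma,\mathcal D$ and $\Psi$. Hence $a_F(s)=O(s^{-4})$, and $q^{9j}a_F(q^{2j}s)\to0$ as $j\to\infty$. Iterating (A.1) now gives
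$$e_F(s)\le a_F(s)\le C\sum_{j\ge1}q^{9j}g_F(q^{2j}s), \tag{A.2}$$
with $C$ depending only on $\nu$ and $\kappa$.

*Step 2: part (a).* The function $g_F$ is nonincreasing by the martingale property. The Itô isometry therefore gives
$$g_F(s)\le\frac2s\int_{s/2}^sg_F(t)\,dt\le\frac2s\,\mathrm E\,F_{s/2}(B_{1-s/2})^2. \tag{A.3}$$
Let $V_k(s)=\mathrm E\|((I+\Sigma)^{1/2})^{\otimes k}\nabla^ku_s(B_{1-s})\|_F^2$. Then $V_k=\sum_F(e_F+g_F)$, where $F$ runs over the entries of the tensor that defines $V_{k-1}$. By (A.2) and (A.3),
$$V_k(s)\le C\sum_{j\ge0}q^{9j}(q^{2j}s)^{-1}V_{k-1}(q^{2j}s/2).$$
We have $V_0(s)\le\mathrm E\Psi(X)^2$ and $2k<9$. Induction gives $V_k(s)\le Cs^{-k}\mathrm E\Psi(X)^2$, and $s=1$ is part (a).

*Step 3: part (b).* For $F=u$, the Itô isometry gives $\int_0^1g_u(s)\,ds=\operatorname{Var}\Psi(X)$. Integrating (A.2), we get
$$\int_0^1\mathrm E\|(I+\Sigma)^{1/2}\nabla u_s(B_{1-s})\|^2ds\le C\operatorname{Var}\Psi(X). \tag{A.4}$$
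Let $\Psi$ depend only on $X_J$, and let $\widetilde\Psi$, with smoothing $\widetilde u_s$, depend only on $X_K$. Then
$$\operatorname{Cov}(\Psi(X),\widetilde\Psi(X))=\int_0^1\mathrm E\big[(\nabla u_s)'\,\Sigma\,\nabla\widetilde u_s\big]\,ds .$$
The two gradients are supported on $J$ and $K$, so
$$|(\nabla u_s)'\Sigma\nabla\widetilde u_s|\le\|\mathcal C_{JK}\|\,\|(I+\Sigma)^{1/2}\nabla u_s\|\,\|(I+\Sigma)^{1/2}\nabla\widetilde u_s\|.$$
The Cauchy–Schwarz inequality and (A.4) prove (b).

*Step 4: part (c).* Let $\Delta$ be the Frobenius norm in (c). We may assume $\Delta\le1/2$. Put $H=\widetilde\Sigma-\Sigma$ and $\Sigma(t)=\Sigma+tH$ for $0\le t\le1$. Then $\Sigma(t)\in\mathcal S(\kappa)$ and $I+\Sigma(t)\succeq(I+\Sigma)/2$. Consequently,
$$\|(I+\Sigma(t))^{-1/2}H(I+\Sigma(t))^{-1/2}\|_F\le2\Delta .$$
Write $\mathrm E_t$ for expectation under $\Sigma(t)$. The heat equation for the Gaussian density gives
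$$\frac d{dt}\mathrm E_t\Psi=\frac12\langle H,\nabla_\mu^2\mathrm E_t\Psi\rangle,\qquad \frac{d^2}{dt^2}\mathrm E_t\Psi=\frac14\langle H\otimes H,\nabla_\mu^4\mathrm E_t\Psi\rangle .$$
By part (a),
$$\Big|\frac d{dt}\mathrm E_t\Psi\Big|\le C\Delta(\mathrm E_t\Psi^2)^{1/2},\qquad \Big|\frac{d^2}{dt^2}\mathrm E_t\Psi\Big|\le C\Delta^2(\mathrm E_t\Psi^2)^{1/2}. \tag{A.5}$$
Integrating the first bound for indicators $\Psi$ proves (c). ∎

### A.3 Proof of Theorem 3.1

*Step 1: reductions.* If neither $\{X_t\}$ nor $\{Y_t\}$ is $\alpha$-mixing, then all six coefficients are bounded away from zero, and the theorem holds.

This covers the case where $d=1$ and Assumption 2 fails. The spectral measure is then carried by the finitely many zeros of a trigonometric polynomial. Hence $\Gamma_Z(h_j)\to1$ along some sequence $h_j\to\infty$. It follows that $\mathrm P[X_0\ne X_{h_j}]\to0$ and $\operatorname{Corr}(Y_0,Y_{h_j})\to1/2$, so neither series is $\alpha$-mixing.

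We may thus impose Assumption 2. By Lemma C.4 and (G1), we may also assume $\rho_Y(n)\to0$. By (G3), each coordinate of $\{Y_t\}$, and hence of $\{Z_t\}$, has a spectral density in $L^4$. So Lemmas C.1 and C.3 apply.

It suffices to prove the lower bounds for large $n$. Indeed, if a coefficient of $\{X_t\}$ vanishes at $n$, strict monotonicity of the link function gives $\Gamma_Z(h)=0$ for all $h\ge n$. The coefficients of $\{Y_t\}$ then vanish at $n$ too. Any finite set of values of $n$ can therefore be absorbed into the constant.

*Step 2: upper bounds.* Proposition 3.1(b) and (G1) give
$$\alpha_X(n)\le\rho_X(n)\le C\rho_Y(n)\le2\pi C\alpha_Y(n). \tag{A.6}$$
For an $n$-separated pair, apply Proposition 3.1(c) with $\Sigma=\boldsymbol\Gamma_J\oplus\boldsymbol\Gamma_K$ and $\widetilde\Sigma=\boldsymbol\Gamma_{J\cup K}$. In this case $\Delta=\sqrt2\,\|\mathcal C_{JK}\|_F$. With (G2), this gives $\beta_X(n)\le C\beta_Y(n)$.

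*Step 3: lower bounds for $\alpha$ and $\rho$.* Choose $u,v$ with $n$-separated supports such that $\|u\|_*=\|v\|_*=1$ and $u'\boldsymbol\Gamma v\ge\rho_Y(n)/2$. By (2.1) and (C.3), for large $n$,
$$\operatorname{Cov}(u'\xi,v'\xi)\ge\rho_Y(n)/4 .$$
By (C.2), the family $\{w'\xi:\|w\|_*\le1\}$ is tame in the sense of Section C.2. Inequalities (C.1) and (A.6) give
$$\rho_Y(n)/4\le4M^2\alpha_X(n)+C\omega(M)\rho_Y(n),$$
where $\omega(M)\to0$ as $M\to\infty$. Fixing a large $M$ yields $\rho_X(n)\ge\alpha_X(n)\ge c\rho_Y(n)\ge c\alpha_Y(n)$.

*Step 4: lower bound for $\beta$.* Take an $n$-separated pair with $\delta=\|\mathcal C_{JK}\|_F>0$. Interpolate as in Section A.2 between the two matrices of Step 2. Thus $X_J$ and $X_K$ are independent under $\mathrm E_0$ and have their true joint law under $\mathrm E_1$. Define
$$U=\xi_J'A\,\xi_K,\qquad A=\delta^{-1}(I+\boldsymbol\Gamma_J)^{-1}\boldsymbol\Gamma_{JK}(I+\boldsymbol\Gamma_K)^{-1}.$$
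By (2.1),
$$\frac d{dt}\mathrm E_tU\Big|_{t=0}=\langle A,\boldsymbol\Gamma_{JK}\rangle=\delta. \tag{A.7}$$

Note that $\|(I+\boldsymbol\Gamma_J)^{1/2}A(I+\boldsymbol\Gamma_K)^{1/2}\|_F=1$. Suppose $\zeta_1,\zeta_2$ are independent and centered, with covariances at most $c_1(I+\boldsymbol\Gamma_J)$ and $c_2(I+\boldsymbol\Gamma_K)$. Then $\mathrm E(\zeta_1'A\zeta_2)^2\le c_1c_2$. Together with (C.2), this gives
$$\mathrm E_0U^2\le C,\qquad \mathrm E_0\big(U-(\xi_J^{\le L})'A\,\xi_K^{\le L}\big)^2\le C\varepsilon_L .$$
So the variables $U$, over all pairs $(J,K)$ and each under its law $\mathrm E_0$, form a tame family.

Suppose $\delta\le1/4$, and let $U^{[M]}$ be $U$ clipped to $[-M,M]$. Apply the first bound in (A.5) to $U-U^{[M]}$ at $t=0$, and the second to $U^{[M]}$. Taylor's formula and (A.7) give
$$2M\beta(X_J,X_K)\ge\mathrm E_1U^{[M]}-\mathrm E_0U^{[M]}\ge\delta-C\omega(M)\delta-CM\delta^2 .$$
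Fix $M$ large and then $\delta_0\le1/4$ small, both independent of $J,K$. We obtain
$$\beta(X_J,X_K)\ge\frac{\delta}{4M}\qquad\text{whenever }\delta\le\delta_0. \tag{A.8}$$

Now suppose $\delta>\delta_0$, and let $n$ be so large that $\rho_Y(n)\le\delta_0/2$. As in the proof of (G2) by Devroye et al., we pass to fewer coordinates. Apply Gram–Schmidt to $(Y_a)_{a\in J}$ to get an orthonormal sequence $e_1,e_2,\dots$. Let $\Pi$ be the projection onto the span of $(Y_b)_{b\in K}$. Then $\delta^2=\sum_l\|\Pi e_l\|_2^2$, and each term is at most $\rho_Y(n)^2\le\delta_0^2/4$. Hence some initial segment $J_0\subset J$ has $\delta_0/2\le\|\mathcal C_{J_0K}\|_F\le\delta_0$, and (A.8) applies to it.

In both cases $\beta_X(n)\ge c\min\{1,\delta\}$. Taking the supremum over pairs and using (G2) completes the proof. ∎

### A.4 Proofs of the corollaries

*Corollary 3.1.* Apply Theorem 3.1, (G1) and (G3). If $1+f=|P|^2e^\varphi$, then $|P|^{-2}\le e^\varphi\in L^1$. So $P$ has no zeros on the circle and is constant. ∎

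*Corollary 3.2.* Since $I\preceq I+\boldsymbol\Gamma\preceq CI$, both norms of $\mathcal C_{JK}$ are comparable to those of $\boldsymbol\Gamma_{JK}$. There are $h-n+1$ pairs of times $t_1\le0$, $t_2\ge n$ with $t_2-t_1=h$. The two displays now follow from Theorem 3.1, (G1) and (G2). Finally, the Hankel norm is at most the uniform distance from $f$ to the trigonometric polynomials of degree less than $n$. ∎

*Corollary 4.1.* Take $\kappa$ from Lemma C.1. Since $\widetilde f\succeq f/2$, both $dT\times dT$ covariance matrices lie in $\mathcal S(\kappa/2)$. Apply Proposition 3.1(c) and bound the norm there by $\|\widetilde\Sigma-\Sigma\|_F$. ∎

## Appendix B Technical lemmas and their proofs

Throughout this appendix, $\Sigma\in\mathcal S(\kappa)$ is $N\times N$ and $\Sigma^*$ is as in (2.3). The function $\eta_i(z)$ is the distance from $z_i$ to a nonempty set of at most $\nu$ points. A *$p$-random set* contains each element of $\{1,\dots,N\}$ independently with probability $p$.

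### B.1 Random principal submatrices

The next proof adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024), with the sampling probability as the variable.

**Lemma B.1.** *Let $D\ge2$ and $m\geq 1$ be integers, and let $S$ be a $1/D$-random set. For every unit vector $v$,*
$$\mathrm E\|(I-\Sigma_S^*)^Dv_S\|^2\le C(m,\kappa_m)\,D^{-m}.$$

*Proof:* For a function $\varphi$ on $[0,1]$, let $h_\varphi(p)=\mathrm E[v_S'\varphi(\Sigma_S^*)v_S]$, where $S$ is now $p$-random. This is a polynomial in $p$ of degree at most $N$. It is bounded on $[0,1]$ by $\|\varphi\|_\infty$.

Let $P_S$ be the diagonal projection onto $S$. Then $v_S'(\Sigma^*_S)^jv_S=v'P_S(\Sigma^*P_S)^jv$ has degree at most $j+1$ in the membership indicators. So if $\varphi$ is a polynomial of degree $j$, then $h_\varphi$ has degree at most $j+1$. Markov's inequality for polynomials on $[0,1]$ states that $\|h^{(1)}\|_\infty\le2(\deg h)^2\|h\|_\infty$. Applying it $m$ times gives
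$$\|h_\varphi^{(m)}\|_\infty\le2^m(j+1)^{2m}\|\varphi\|_\infty. \tag{B.1}$$

Choose a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,\kappa_m/2]$ and $0$ on $[\kappa_m,1]$. Its Chebyshev coefficients decay faster than any power. Summing (B.1) over the Chebyshev expansion gives $\|h_\chi^{(m)}\|_\infty\le C(m,\kappa_m)$.

By (2.3), $\chi(\Sigma_S^*)=0$ when $|S|\le m$. Hence $h_\chi$ is divisible by $p^{m+1}$, and Taylor's formula gives $h_\chi(p)\le Cp^m$. To finish, take $p=1/D$ and use $(1-x)^{2D}\le\chi(x)+e^{-\kappa_mD}$ on $[0,1]$. ∎

### B.2 Coordinates near a threshold

We use the paving theorem of Marcus, Spielman and Srivastava (2015, Theorem 6.1). For each $\epsilon>0$ there is an $r$ with the following property: every symmetric matrix $A$ with zero diagonal admits a partition of its indices into $r$ sets $\mathcal P_l$ with $\|A_{\mathcal P_l}\|\le\epsilon\|A\|$.

The matrix $\Sigma^*-\operatorname{diag}(\Sigma^*)$ has norm at most one. Taking $\epsilon=\kappa_1/2$, we obtain $r=r(\kappa_1)$ and a partition with
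$$\Sigma_{\mathcal P_l}\succeq\Sigma^*_{\mathcal P_l}\succeq(\kappa_1/2)I,\qquad l=1,\dots,r. \tag{B.2}$$

**Lemma B.2.** *Let $D\ge4\nu/\sqrt{\kappa_1}$ be an integer, $q=D^{-3r}$ and $z\in\mathbb R^N$. On one probability space there exist $\widetilde Z\sim\mathcal N(z,(1-q^2)\Sigma)$, a $1/D$-random set $S$, and events $\Omega_i$ with $\mathrm P[\Omega_i]\le2e^{-D^2/2}$, such that*
$$e^{-\eta_i(\widetilde Z)/q}\le\mathbf 1_{\{i\in S\}}+\mathbf 1_{\Omega_i}+e^{-D},\qquad i=1,\dots,N. \tag{B.3}$$

*Proof:* We assign a separate Gaussian increment to each block of the partition. Put $\tau_l=D^{-3l}$. Take independent vectors $V_l\sim\mathcal N(0,(\tau_{l-1}^2-\tau_l^2)\Sigma)$ for $l=1,\dots,r$. Set $Z^{(l)}=z+V_1+\dots+V_l$ and $\widetilde Z=Z^{(r)}$. For $i\in\mathcal P_l$, define
$$E_i=\{\eta_i(Z^{(l)})\le2D\tau_l\},\qquad \Omega_i=\{|\widetilde Z_i-Z_i^{(l)}|>D\tau_l\}.$$
The difference in $\Omega_i$ has variance at most $\tau_l^2$, which gives the bound on $\mathrm P[\Omega_i]$. Outside $E_i\cup\Omega_i$, we have $\eta_i(\widetilde Z)\ge D\tau_l\ge Dq$. It remains to construct $S$ so that $i\in S$ on $E_i$.

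Relabel the indices so that $\mathcal P_1,\dots,\mathcal P_r$ are consecutive. Take uniform variables $U_i$ on $[0,1]$, independent of each other and of the $V_l$. For $i\in\mathcal P_l$, let $\mathcal F_i$ be generated by

- the vectors $V_1,\dots,V_{l-1}$;
- the coordinates $V_{l,j}$ with $j\in\mathcal P_l$ and $j<i$;
- the variables $U_j$ with $j<i$.

By (B.2), given $\mathcal F_i$, the variable $Z_i^{(l)}$ is Gaussian with variance at least $\kappa_1\tau_{l-1}^2/4$. The event $E_i$ confines it to a set of length at most $4\nu D\tau_l$. Therefore
$$\pi_i:=\mathrm P[E_i\mid\mathcal F_i]\le\frac{4\nu D\tau_l}{\sqrt{\kappa_1}\,\tau_{l-1}}\le\frac1D .$$
Put $i$ in $S$ if $E_i$ occurs or $U_i\le(1/D-\pi_i)/(1-\pi_i)$. Then $\mathrm P[i\in S\mid\mathcal F_i]=1/D$. All earlier memberships are $\mathcal F_i$-measurable, so $S$ is $1/D$-random. ∎

### B.3 Passing between scales

**Lemma B.3.** *There are $q\in(0,1)$ and $C$, depending only on $\nu$ and $\kappa$, with the following property. If $\widetilde Z\sim\mathcal N(z,(1-q^2)\Sigma)$ and $y$ is a bounded $\mathbb R^N$-valued function of $\widetilde Z$, then*
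$$\sum_ie^{\eta_i(z)}(\mathrm Ey_i)^2\le q^9\,\mathrm E\sum_ie^{\eta_i(\widetilde Z)/q}y_i^2+C\,\mathrm E[y'\Sigma y]. \tag{B.4}$$

*Proof:* Use the construction of Lemma B.2, with $D$ to be chosen large and $q=D^{-3r}$. Denote the two expectations on the right of (B.4) by $\mathcal A$ and $\mathcal B$.

*Step 1:* We show that
$$\|\mathrm Ey\|^2\le\tfrac1{12}q^{18}\mathcal A+2D\mathcal B. \tag{B.5}$$
Fix a unit vector $v$. Let $\psi(t)=\sum_{j<D}(1-t)^j$, so that $t\psi(t)=1-(1-t)^D$. Let $w=\psi(\Sigma_S^*)v_S$, extended by zero outside $S$, and put $x=\Sigma^*w$. Since $t\psi(t)^2\le D$ on $[0,1]$,
$$(v-x)_S=(I-\Sigma_S^*)^Dv_S,\qquad \|x\|^2\le w'\Sigma^*w\le D .$$
In particular, $\|v-x\|^2\le4D$ and $(x'y)^2\le D\,y'\Sigma^*y\le D\,y'\Sigma y$. Write $v=x+(v-x)$ and apply the Cauchy–Schwarz inequality:
$$(v'\mathrm Ey)^2\le2D\mathcal B+2\mathcal A\,\mathcal R,\qquad \mathcal R=\mathrm E\sum_ie^{-\eta_i(\widetilde Z)/q}(v_i-x_i)^2 .$$

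Each $v_i-x_i$ is a polynomial of degree at most $D$ in the membership indicators of $S$. For such a polynomial $P$ in independent Bernoulli$(1/D)$ variables, hypercontractivity gives $\|P\|_4^2\le(3D)^D\|P\|_2^2$ (O'Donnell, 2014, Theorem 10.21). Hence, whatever the dependence between $\Omega_i$ and $S$,
$$\mathrm E[\mathbf 1_{\Omega_i}(v_i-x_i)^2]\le\sqrt2\,e^{-D^2/4}(3D)^D\,\mathrm E(v_i-x_i)^2 .$$
Now use (B.3), and Lemma B.1 with $m=54r+1$:
$$\mathcal R\le C(m,\kappa_m)D^{-54r-1}+4D\big(\sqrt2\,e^{-D^2/4}(3D)^D+e^{-D}\big).$$
For large $D$, this is at most $D^{-54r}/24=q^{18}/24$. Taking the supremum over $v$ proves (B.5).

*Step 2:* Increase $D$ if necessary, so that $q\le1/4$ and $\eta_0:=\log(6q^{-9})\ge16$. By (B.5), the indices with $\eta_i(z)\le\eta_0$ contribute at most
$$6q^{-9}\|\mathrm Ey\|^2\le\tfrac12q^9\mathcal A+12Dq^{-9}\mathcal B$$
to the left side of (B.4).

Now let $\eta=\eta_i(z)>\eta_0$. We have $\eta_i(\widetilde Z)\ge\eta/2$ except with probability at most $2e^{-\eta^2/8}$. Thus
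$$e^\eta\,\mathrm Ee^{-\eta_i(\widetilde Z)/q}\le e^{\eta-\eta/(2q)}+2e^{\eta-\eta^2/8}\le3e^{-\eta}\le\tfrac12q^9 .$$
Since $(\mathrm Ey_i)^2\le\mathrm E[e^{-\eta_i(\widetilde Z)/q}]\,\mathrm E[e^{\eta_i(\widetilde Z)/q}y_i^2]$, these indices contribute at most $\frac12q^9\mathcal A$. ∎

## Appendix C Additional results and their proofs

Assumptions 1 and 2 hold throughout this appendix.

### C.1 Sparse eigenvalues of a stationary series

**Lemma C.1.** *If $\{Z_t\}$ has a spectral density, there is a sequence $\kappa$ such that every finite principal submatrix of $\boldsymbol\Gamma$ lies in $\mathcal S(\kappa)$.*

*Proof:* Form $f^*(\omega)$ by replacing each eigenvalue $\lambda$ of $f(\omega)$ with $\min\{\lambda,1\}$. Let $\boldsymbol\Gamma^*$ be the corresponding real block Toeplitz matrix. Then $0\preceq\boldsymbol\Gamma^*\preceq\boldsymbol\Gamma$ and $\boldsymbol\Gamma^*\preceq I$. The matrices $f^*(\omega)$ and $f(\omega)$ have the same kernel, so $v'\boldsymbol\Gamma^*v=0$ implies $v'\boldsymbol\Gamma v=0$. Hence all finite principal submatrices of $\boldsymbol\Gamma^*$ are nonsingular.

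Suppose that $\lambda_{\min}(\boldsymbol\Gamma^*_{S_j})\to0$ for sets $S_j$ of a fixed size. Enumerate each set. Along a subsequence, the component labels are constant, and each pairwise time difference is either constant or divergent. By the Riemann–Lebesgue lemma, $\boldsymbol\Gamma^*_{S_j}$ then converges to a block diagonal matrix whose blocks are principal submatrices of $\boldsymbol\Gamma^*$. The limit is nonsingular, which is a contradiction. ∎

### C.2 Truncation

Call a family of random variables *tame* if it is bounded in $L^2$ and has the following property. For each $\epsilon>0$ there is an $L$ such that every member lies within $L^2$ distance $\epsilon$ of a polynomial of degree at most $L$ in jointly Gaussian variables. Write $U^{[M]}=\max\{-M,\min\{U,M\}\}$. Bai and Taqqu (2016) also combine mixing with uniform integrability obtained from hypercontractivity.

**Lemma C.2.** *For a tame family, $\omega(M):=\sup_U\|U-U^{[M]}\|_2\to0$ as $M\to\infty$. If two members $U,V$ are functions of $X_J$ and $X_K$ for an $n$-separated pair, then*
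$$|\operatorname{Cov}(U,V)|\le4M^2\alpha_X(n)+C\omega(M)\rho_X(n). \tag{C.1}$$
*In particular, if $\alpha_X(n)\to0$, these covariances tend to zero uniformly.*

*Proof:* For a polynomial $P$ of degree at most $L$, we have $|U-U^{[M]}|\le|U-P|+P^2/M$. Gaussian hypercontractivity gives $\|P\|_4^2\le3^L\|P\|_2^2$ (Janson, 1997, Theorem 5.10). This proves the first claim. For (C.1), write
$$\operatorname{Cov}(U,V)=\operatorname{Cov}(U^{[M]},V^{[M]})+\operatorname{Cov}(U-U^{[M]},V)+\operatorname{Cov}(U^{[M]},V-V^{[M]}).$$
The first term is at most $4M^2\alpha_X(n)$ in absolute value, by the standard covariance inequality for bounded variables. The definition of $\rho_X(n)$ bounds the other two. ∎

### C.3 The nonlinear part of the link function

**Lemma C.3.** *Suppose each coordinate of $\{Z_t\}$ has a spectral density in $L^4$. Then $\{Z_t\}$ has a spectral density, and for $L\ge1$,*
$$\operatorname{Cov}(\xi^{>L})\preceq C\varepsilon_LI,\qquad \operatorname{Cov}(\xi^{\le L})\preceq\operatorname{Cov}(\xi)\preceq C(I+\boldsymbol\Gamma). \tag{C.2}$$
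*Moreover, there are $\theta_n\to0$ such that, for all $n$-separated pairs,*
$$\|R_{JK}\|\le\theta_n\,\rho_Y(n). \tag{C.3}$$

*Proof:* The matrix spectral measure is positive semidefinite with absolutely continuous diagonal, so it is absolutely continuous. Since $|f_{ij}|^2\le f_{ii}f_{jj}$, all entries of $f$ lie in $L^4$. By Parseval's identity, $\sup_a\sum_b\boldsymbol\Gamma_{ab}^2<\infty$. The Schur test gives $\|\boldsymbol\Gamma^{\odot k}\|\le C$ for all $k\ge2$, and (C.2) follows from (2.1).

Since $|R_{ab}|\le\varepsilon_1\boldsymbol\Gamma_{ab}^2$, the Schur test also gives
$$\|R_{JK}\|\le\varepsilon_1\sum_{h\ge n}\|\Gamma_Z(h)\|_F^2 .$$
Fix $i,j$ and $n_1\ge n$. Put $w_h=\Gamma_{Z,ij}(h)$ and $V=\sum_{h=n}^{n_1}w_hY_{i,h}$. Then
$$\sum_{h=n}^{n_1}w_h^2=\operatorname{Cov}(V,Y_{j,0})\le\sqrt2\,\rho_Y(n)\|V\|_2,\qquad \|V\|_2^2\le\|1+f_{ii}\|_2\,\Big\|\sum_{h=n}^{n_1}w_he^{-\mathrm ih\omega}\Big\|_4^2 .$$
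By the theorem of M. Riesz, the one-sided Fourier series of $f_{ij}\in L^4$ converges in $L^4$. So $\|V\|_2\to0$ as $n\to\infty$, uniformly in $n_1$. This proves (C.3). ∎

### C.4 Mixing of the counts implies mixing of $\{Y_t\}$

**Lemma C.4.** *If $\alpha_X(n)\to0$, then $\rho_Y(n)\to0$.*

*Proof:* No decay of $\Gamma_Z$ is assumed, so we first derive some. We do this through the sparse matrix norm used by Düker, Lund and Pipiras (2023). Let $\Lambda(s)$ be the supremum of $\operatorname{Var}(v'\xi)$ over $s$-sparse unit vectors $v$.

*Step 1: growth of $\Lambda$.* Entrywise multiplication by a correlation matrix does not increase the spectral norm. With (2.1), this gives $\|\boldsymbol\Gamma_S^{\odot k}\|\le\|\boldsymbol\Gamma_S\|\le\Lambda(s)$ for $|S|\le s$. Therefore $\operatorname{Var}(v'\xi^{>L})\le\varepsilon_L\Lambda(s)$ for every $s$-sparse unit vector $v$. So the variables $v'\xi/\Lambda(s)^{1/2}$, over all $s$ and all such $v$, form a tame family.

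By Lemma C.2, we can fix $n$ such that
$$|\operatorname{Cov}(u'\xi,v'\xi)|\le(2^{1/4}-1)\Lambda(s)\|u\|\|v\|$$
for every $s$ and all $s$-sparse $u,v$ with $n$-separated supports.

Order the support of a $2s$-sparse unit vector by time, and cut it after the first $s$ elements. Removing at most $dn$ elements just after the cut leaves two $n$-separated, $s$-sparse pieces. Hence
$$\Lambda(2s)^{1/2}\le2^{1/8}\Lambda(s)^{1/2}+\Lambda(dn)^{1/2}.$$
Iterating gives $\Lambda(s)\le Cs^{1/4}$.

*Step 2: summability.* If $a\in S$ and $|S|=s$, then
$$\sum_{b\in S}\boldsymbol\Gamma_{ab}^2=(\boldsymbol\Gamma_S^2)_{aa}\le\|\boldsymbol\Gamma_S\|\,\boldsymbol\Gamma_{aa}\le Cs^{1/4}.$$
The $s$th largest absolute entry in row $a$ is thus at most $Cs^{-3/8}$. It follows that $\sum_b|\boldsymbol\Gamma_{ab}|^3<\infty$.

The off-diagonal entries are less than one in absolute value by Assumption 2, and there are only $d$ rows up to shifts. By dominated convergence, there is a $k_0$ such that
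$$\tfrac12I\preceq\boldsymbol\Gamma^{\odot k}\preceq\tfrac32I\qquad\text{for all }k\ge k_0 .$$

*Step 3: linear statistics.* No $G_i$ is a polynomial, so $\sum_{k\ge k_0}\gamma_{i,k}^2>0$ for each $i$. By Step 2, for all $v$ and all $L\ge k_0$,
$$\operatorname{Var}(v'\xi)\ge c\|v\|^2,\qquad \operatorname{Var}(v'\xi^{>L})\le\tfrac32\varepsilon_L\|v\|^2 .$$
So the linear statistics $v'\xi$ of unit variance form a tame family. Let $r(n)$ be the supremum of the correlations between two of them with $n$-separated supports. Lemma C.2 gives $r(n)\to0$.

*Step 4: conclusion.* By (G1), the Gaussian series with the autocovariances of $\{\xi_{i,t}\}_t$ is $\alpha$-mixing. By (G3), its spectral density exists and lies in $L^4$. The series $\{Z_{i,t}\}_t$ and $\{\xi_{i,t}-Z_{i,t}\}_t$ are uncorrelated, so $\{Z_{i,t}\}_t$ also has a spectral density in $L^4$.

Lemma C.3 now applies. For $u,v$ with $n$-separated supports and $\|u\|_*=\|v\|_*=1$,
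$$|u'\boldsymbol\Gamma v|\le|\operatorname{Cov}(u'\xi,v'\xi)|+|u'Rv|\le Cr(n)+\theta_n .$$
By (G1), $\rho_Y(n)\le Cr(n)+\theta_n\to0$. ∎

## References

Bai, S. and Taqqu, M. S. (2016). Short-range dependent processes subordinated to the Gaussian may not be strong mixing. *Statist. Probab. Lett.* 110, 198–200.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46, 3422–3450.

Bennett, W. R. (1948). Spectra of quantized signals. *Bell System Tech. J.* 27, 446–472.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 107–144.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

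Düker, M.-C., Lund, R. and Pipiras, V. (2023). High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. arXiv:2301.00491.

Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.* 21, 5–16.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes.* Springer.

Ibragimov, I. A. and Solev, V. N. (1969). A condition for regularity of a Gaussian stationary sequence. *Soviet Math. Dokl.* 10, 371–375.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Jia, Y., Kechagias, S., Livsey, J., Lund, R. and Pipiras, V. (2023). Latent Gaussian count time series. *J. Amer. Statist. Assoc.* 118, 596–606.

Kipnis, A. and Reeves, G. (2020). Gaussian approximation of quantization error for estimation from compressed data. arXiv:2001.03243.

Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 204–208.

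Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 327–350.

Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count processes. *Bernoulli* 17, 1268–1284.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Rosenblatt, M. (1961). Independence and dependence. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 2, 431–443.

Sarason, D. (1972). An addendum to "Past and future". *Math. Scand.* 30, 62–64.

Sarason, D. (1975). Functions of vanishing mean oscillation. *Trans. Amer. Math. Soc.* 207, 391–405.

Zou, G. and Vershynin, R. (2026). On the subgaussianity of quantized linear maps: An AI-assisted note. arXiv:2605.27563.
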